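\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Seq}{\mathrm{Seq}}

\title{Instance-Optimal Experience Replay: A Cycle Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prioritized experience replay ranks stored transitions by their temporal-difference (TD) error or by the value of a single update. We ask how close an efficient rule can come to the \emph{shortest} replay sequence for the buffer at hand. For tabular Q-learning with deterministic transitions and an optimistic initial table, we determine the length of that sequence up to polylogarithmic factors, on every buffer. Each experience has a \emph{demand}: the amount by which its value must fall, divided by the smallest total TD error around a cycle through it. Every successful sequence meets all demands, and one random sequence succeeds while exceeding each demand by only a polylogarithmic factor in expectation. When all entries start out inaccurate, a rule that sees only TD errors and the transition graph achieves this with polylogarithmic overhead. In contrast, prioritizing by $|\TD|$ or by the expected value of backup can lose a factor of order $1/(1-\gamma)$. We also give near-optimal schedules for pessimistic tables. If the initial TD errors have mixed signs, or the transitions are stochastic, it is NP-hard to beat blind sweeping by more than a constant factor, even on buffers that can be learned with a linear number of replays.
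\end{abstract}

\section{Introduction}

Animals do not rehearse their memories in arbitrary order. A rat that pauses at the end of a track replays the run backward \citep{foster}. \citet{mattar} explain such patterns as answers to a scheduling problem: updates take time, so the agent should make the most useful ones first.

An agent with a replay buffer \citep{lin} faces the same problem. Prioritized sweeping \citep{moore} and prioritized experience replay (PER) \citep{schaul} favor large TD errors. Other priorities are learned \citep{zha} or derived from a regret objective \citep{liu}. \citet{llm} show that $|\TD|$ bounds the expected value of backup (EVB), the change in a state's value caused by one update. They also observe that EVB gives the optimal replay order in a linear grid-world. Their bounds concern one update, whereas the cost of learning is the length of the whole sequence.

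Less is known about whole sequences. \citet{lilittman} prove that prioritized sweeping converges, and \citet{szlak} give rates for uniform replay. On acyclic problems, one pass in reverse topological order suffices. This motivates topological value iteration \citep{dai} and topological experience replay \citep{hong}, whose authors point out the difficulty of obtaining an optimal order when there are cycles. To our knowledge, no rule has been shown to come close to the best sequence on general cyclic buffers, and no result has excluded such a rule.

In this work, we study that comparison directly. For deterministic transitions and optimistic initial tables, we give a formula for the number of replays that each experience needs. It is a lower bound for every sequence, and it is attained for all experiences simultaneously up to a polylogarithmic factor (Theorem~\ref{thm:main}). We then give an efficient rule that attains it without knowing the optimal values (Theorem~\ref{thm:rule}). Finally, we examine how far such guarantees extend. Table~\ref{tab} summarizes the results.

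\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Transitions & Initial $\TD\le0$ & Initial $\TD\ge0$ & Mixed signs\\
\midrule
Deterministic & polylog (Thm.~\ref{thm:main}, \ref{thm:rule}) & polylog, at accuracy $4\epsilon$ (Thm.~\ref{thm:pess}) & hard (Thm.~\ref{thm:mixed})\\
Stochastic & open & hard (Thm.~\ref{thm:stoch}) & hard (Thm.~\ref{thm:mixed})\\
\bottomrule
\end{tabular}
\caption{The ratio to the shortest sequence that an efficient rule can guarantee. ``Hard'' means that beating blind sweeps by more than a constant factor is NP-hard.}
\label{tab}
\end{table}

Our construction borrows from work on negative-weight shortest paths. Growing directed balls with geometric radii is taken from \citet{bnw}. Splitting a graph into overlapping balls, so that every short path survives, is taken from the path covers of \citet{hjs} and the padded decompositions of \citet{jli}; the latter credits \citet{fineman} for duplicating boundary vertices. We apply these splits across all length scales and show that the number of copies of a vertex is then governed by the shortest cycle through it.

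\section{Motivation}

\subsection{Q-Learning and Replay Schedules}

A buffer holds $N$ experiences, one for each available state-action pair. Until Section~\ref{sec:stoch}, transitions are deterministic, so an experience is a tuple $e=(s_e,a_e,r_e,s'_e)$. A state with no actions is terminal and has value zero, and we call $e$ terminal if $s'_e$ is. The \emph{successors} of $e$ are the experiences that start at $s'_e$.

Fix a discount $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. For a table $Q$, put $V(s)=\max_{e:\,s_e=s}Q(e)$ and
\[
(TQ)(e)=r_e+\gamma V(s'_e),\qquad \TD(e)=(TQ)(e)-Q(e).
\]
Let $Q^*$ be the fixed point of $T$, and let $\gap(e)=V^*(s_e)-Q^*(e)$.

\emph{Replaying} $e$ replaces $Q(e)$ by $(TQ)(e)$. A \emph{schedule} $\sigma$ is a finite sequence of replays, and $Q_\sigma$ is the table it produces from the initial table $Q_0$. Our benchmark is
\[
\OPT_\epsilon=\min\{|\sigma| : \|Q_\sigma-Q^*\|_\infty\le\epsilon\}.
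\]
Every run of a replay rule is a schedule. So no rule can beat $\OPT_\epsilon$, whether it is adaptive, learned, or given access to $Q^*$.

A table is \emph{optimistic} if $TQ\le Q$ and \emph{pessimistic} if $TQ\ge Q$. With rewards in $[0,1]$, the constant table $H$ is optimistic and the zero table is pessimistic. With nonpositive rewards, the zero table is optimistic. Since $T$ is monotone, an optimistic table lies above $Q^*$, and a replay keeps it optimistic and raises no entry. The mirror statements hold for pessimistic tables.

Let $D(e)=|Q_0(e)-Q^*(e)|$. Let $M\ge2\epsilon$ be a known upper bound on $\max_eD(e)$, for example $\max\{2\epsilon,H\|TQ_0-Q_0\|_\infty\}$. All logarithmic factors are expressed through
\[
\Lambda=\lceil\log_2(16NHM/\epsilon)\rceil .
\]
We write $h$ for the least integer with $\gamma^h\le1/2$, so that $\gamma^{h-1}>1/2$. A \emph{sweep} replays every experience once. In any order, $h\lceil\log_2(M/\epsilon)\rceil$ sweeps reach accuracy $\epsilon$.

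\subsection{Demand of Experience}

Suppose that $Q_0$ is optimistic. For a successor $e'$ of $e$, define
\[
c(e,e')=Q_0(e)-r_e-\gamma Q_0(e')=|\TD_0(e)|+\gamma\big(V_0(s'_e)-Q_0(e')\big)\ge0 .
\]
This is the magnitude of the initial SARSA error. It adds to $|\TD|$ a term that measures how far $e'$ is from greedy.

A \emph{walk} is a sequence $W=(e_0,\dots,e_p)$, $p\ge0$, in which each experience is a successor of the one before. Repetitions are allowed. With $c_i=c(e_i,e_{i+1})$, its \emph{length} is $\sum_{i<p}c_i$, and its \emph{discounted length} is $|W|_\gamma=\sum_{i<p}\gamma^ic_i$. Let
\[
g(e)=\text{the least length of a walk from $e$ back to $e$ with $p\ge1$},
\]
with $g(e)=\infty$ if there is no such walk.

If $Q$ is any optimistic table, then $f=Q_0-Q$ satisfies
\begin{equation}\label{eq:lip}
f(e)\le c(e,e')+\gamma f(e')\qquad\text{for every successor $e'$ of $e$.}
\end{equation}
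Applying this to $f=D$ around a cycle gives
\begin{equation}\label{eq:girth}
g(e)\ge(1-\gamma)D(e).
\end{equation}

We allow more general objectives than uniform accuracy. A \emph{goal} is a table $\theta\ge Q^*+\epsilon$ whose entries may be $+\infty$. A schedule \emph{meets} the goal if $Q_\sigma\le\theta$. Here are three examples.
\begin{itemize}
\item Taking $\theta=Q^*+\epsilon$ asks for accuracy $\epsilon$ everywhere.
\item Taking $\theta=Q^*+\epsilon$ at one start state, and $\infty$ elsewhere, asks for accuracy only at that state.
\item Taking $\theta(e)=V^*(s_e)-\epsilon$ when $\gap(e)\ge2\epsilon$, and $\infty$ otherwise, permanently removes all such actions from the greedy policy.
\end{itemize}

Let $\Theta$ be the largest optimistic table below $\min\{Q_0,\theta\}$. It exists because optimism consists of the inequalities $Q(e)\ge r_e+\gamma Q(e')$, or $Q(e)\ge r_e$ for terminal $e$, and these are preserved by pointwise suprema. It can be computed by linear programming. Since $Q_\sigma$ is optimistic and at most $Q_0$, a schedule meets the goal if and only if $Q_\sigma\le\Theta$.

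The \emph{required drop} of $e$ is $b(e)=Q_0(e)-\Theta(e)$. The table $\min\{Q_0,Q^*+\epsilon\}$ is optimistic, so
\begin{equation}\label{eq:b}
0\le b(e)\le\max\{D(e)-\epsilon,0\},
\end{equation}
with equality on the right when $\theta=Q^*+\epsilon$. We define the \emph{demand} of $e$ by
\begin{equation}\label{eq:demand}
n(e)=\max\Big\{1,\Big\lceil\frac{b(e)}{g(e)}\Big\rceil\Big\}\quad\text{if }b(e)>0,\qquad n(e)=0\quad\text{otherwise}.
\end{equation}
By \eqref{eq:girth} and \eqref{eq:b}, $g(e)$ is positive whenever $b(e)$ is.

\subsection{A Motivating Example}

Consider $N$ states with one action each. One state loops to itself, and the other $N-1$ states, which we call feeders, lead to it. All rewards are zero and $Q_0\equiv1$. Let $\epsilon<1$, and let $k$ be the least integer with $\gamma^k\le\epsilon$. The best schedule replays the loop $k$ times and then each feeder once, so $\OPT_\epsilon=k+N-1$.

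\begin{proposition}\label{prop:example}
Suppose that, at every step, a rule selects $e$ with at least the probability of $f$ whenever the current errors satisfy $|\TD(e)|\ge|\TD(f)|$. On this buffer it needs at least $(k-1)(N-1)/2$ replays in expectation.
\end{proposition}

\begin{proof}
We may assume that the rule finishes almost surely, so it replays the loop at least $k$ times. Suppose one of these replays moves the loop's value from $x$ to $\gamma x$. The loop now has $|\TD|=\gamma(1-\gamma)x$. Each feeder has value at least $\gamma x$ and target $\gamma^2x$, so its $|\TD|$ is at least as large. This remains true until the feeder or the loop is replayed. Hence each feeder is replayed before the next replay of the loop with probability at least $1/2$. Sum over the feeders and the first $k-1$ replays of the loop.
\end{proof}

The proposition covers uniform replay, proportional PER with any exponent, and greedy $|\TD|$ with random tie-breaking. With one action per state, $|\mathrm{EVB}|$ and the policy-weighted priority of \citet{llm} both equal $|\TD|$, so they are covered too. For $N>k$, all these rules lose a factor of at least $(k-1)/4$, which is of order $H\log(1/\epsilon)$ as $\gamma\to1$. The mirror example, with rewards $1-\gamma$ and $Q_0\equiv0$, gives the same bound for signed EVB.

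The demands describe this buffer correctly. The loop has demand $\lceil(1-\epsilon)H\rceil$, and each feeder has demand $1$.

\section{Lower and Upper Bounds of Replay in Q-Learning}

Say that $\sigma$ \emph{rewinds} the walk $(e_0,\dots,e_p)$ if $e_p,\dots,e_0$ is a subsequence of $\sigma$, not necessarily contiguous. For a table $Q$, put
\[
\val_Q(W)=\sum_{i<p}\gamma^ir_{e_i}+\gamma^pQ(e_p).
\]
Telescoping gives $\val_{Q_0}(W)=Q_0(e_0)-|W|_\gamma$. The effect of a schedule is determined by the walks that it fails to rewind.

\begin{lemma}\label{lem:walk}
Apply $\sigma$ to an optimistic table $Q$. The resulting entry at $e$ is the maximum of $Q^*(e)$ and the numbers $\val_Q(W)$, where $W$ ranges over walks from $e$ that $\sigma$ does not rewind. This maximum is attained.
\end{lemma}

\begin{proof}
We use induction on $|\sigma|$. For the empty schedule, optimism gives $Q(e)\ge\val_Q(W)$ for every walk from $e$, with equality for $W=(e)$. Also $Q(e)\ge Q^*(e)$.

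Now append a replay of $f$ to $\sigma$. For $e\ne f$, neither the entry nor the set of rewound walks from $e$ changes. The walks from $f$ that are not rewound after this replay are exactly those of the form $(f,W')$, where $W'$ starts at a successor of $f$ and is not rewound by $\sigma$. We have $\val_Q(f,W')=r_f+\gamma\val_Q(W')$ and $Q^*(f)=r_f+\gamma V^*(s'_f)$. Maximizing over the successors of $f$ proves the claim. If $f$ is terminal, there are no such walks and the new entry is $Q^*(f)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the buffer be deterministic, let $Q_0$ be optimistic, and fix any goal.
\begin{enumerate}
\item[(i)] Every schedule that meets the goal replays each experience $e$ at least $n(e)$ times.
\item[(ii)] There is a random schedule that always meets the goal and replays each $e$ at most $O(\Lambda^4)\,n(e)$ times in expectation. After expected polynomial preprocessing, it can be generated in $O(\Lambda)$ time per replay.
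\end{enumerate}
In particular, for the goal $Q^*+\epsilon$,
\[
\sum_en(e)\le\OPT_\epsilon\le O(\Lambda^4)\sum_en(e).
\]
\end{theorem}

\begin{proof}
Call a walk $W$ from $e$ \emph{misleading} if $|W|_\gamma<b(e)$, that is, if $\val_{Q_0}(W)>\Theta(e)$. By Lemma~\ref{lem:walk}, a schedule meets the goal if and only if it rewinds every misleading walk.

If $b(e)>0$, start at $e$ and go $n(e)-1$ times around a shortest cycle through $e$. When $n(e)=1$, this is the walk $(e)$. Its length is less than $b(e)$, so it is misleading, and it contains $e$ at least $n(e)$ times. This proves (i). Part (ii) is proved in Appendix~\ref{app:main}.
\end{proof}

The lower bound considers one cycle at a time. The upper bound says that all cycles, however they overlap, can be served in a single order. Because the guarantee holds for each experience separately, the same schedule is near-optimal for any assignment of nonnegative costs to experiences. Step sizes below one cannot improve the benchmark: a partial update leaves the table optimistic and no lower than a full update would.

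The schedule of Theorem~\ref{thm:main} uses the required drops, which depend on $Q^*$. For uniform accuracy, we can replace them by the drops observed so far. Given budgets $B(e)$, call a walk $(e_0,\dots,e_p)$ \emph{within budget} if, for every $i$, the length of $(e_i,\dots,e_p)$ is at most $B(e_i)$. Lemma~\ref{lem:round} builds, in expected nearly linear time, a \emph{round} that rewinds all such walks. The round replays each $e$ only $O(\Lambda^3(1+B(e)/g(e)))$ times in expectation, and its construction does not compute $g$.

\medskip
\noindent\textbf{Cycle replay.} Repeat the following $\Lambda^2$ times. With $Q$ the current table, set
\[
B(e)=8\max\{Q_0(e)-Q(e),\ (1-\gamma)\epsilon\},
\]
and play one round with these budgets.
\medskip

The quantity $Q_0(e)-Q(e)$ is the sum of $|\TD(e)|$ over the past replays of $e$. So the rule uses only the transition graph and TD errors, besides the parameters $\gamma$, $M$ and $\epsilon$.

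\begin{theorem}\label{thm:rule}
Let the buffer be deterministic, and let $Q_0$ be optimistic with $Q_0\ge Q^*+2\epsilon$. Cycle replay always ends with $\|Q-Q^*\|_\infty\le\epsilon$. In expectation, it replays each $e$ at most $O(\Lambda^5)\,n(e)$ times, where $n$ is the demand for the goal $Q^*+\epsilon$. Its expected number of arithmetic operations, including all scheduling, is $O(\Lambda^6)\,\OPT_\epsilon$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rule}.
\end{proof}

For rewards in $[0,1]$, the constant table $Q_0\equiv H+2\epsilon$ satisfies the hypothesis on every buffer.

\section{Extension to Other Initial Tables}

\subsection{Pessimistic Tables}

From a pessimistic table, each experience needs just one good walk to be rewound. Choosing walks that can share work is a covering problem. The following scheduler is offline, in that it first computes $Q^*$.

\begin{theorem}\label{thm:pess}
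Let the buffer be deterministic and let $Q_0$ be pessimistic. One can compute a schedule of length $O(\Lambda^2)\,\OPT_\epsilon$ that reaches accuracy $4\epsilon$, in time polynomial in the input size and the length of the schedule.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:pess}.
\end{proof}

\subsection{Tables with Mixed Signs}

When the TD errors have both signs, a replay can overwrite a value that would have been useful later. This makes scheduling intractable.

\begin{theorem}\label{thm:mixed}
Let $\gamma\in[1/2,1)$ and $\epsilon\in(0,1/4]$ be rational, and let $k$ be the least integer with $\gamma^k\le2\epsilon$. Consider deterministic buffers with at most four actions per state, rewards in $[-1,0]$, and $\|Q_0-Q^*\|_\infty\le5$. It is NP-hard to distinguish
\[
\OPT_0\le N\qquad\text{from}\qquad\OPT_\epsilon\ge kN/160 .
\]
The parameters $\gamma$ and $\epsilon$ may be constants or polynomial-time computable functions of the instance size.
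\end{theorem}

\begin{proof}
See Appendix~\ref{app:mixed}.
\end{proof}

On these buffers, $5k$ sweeps always reach accuracy $\epsilon$, since $5(2\epsilon)^5\le\epsilon$. When $k$ is polynomially bounded, a rule that spends polynomial time per replay can be simulated for $kN/160$ steps. Unless $\mathrm P=\mathrm{NP}$ (or $\mathrm{RP}=\mathrm{NP}$, for randomized rules), no such rule can guarantee more than a constant-factor gain over sweeping. This holds even under the promise that $N$ replays produce $Q^*$ exactly.

The short schedules in Theorem~\ref{thm:mixed} exploit the particular initial values. If a schedule must work for every initial table with a given error, near-optimality is again possible.

\begin{corollary}\label{cor:robust}
For a deterministic buffer, take the schedule of Theorem~\ref{thm:main} for the table $Q^*+M$ and the goal $Q^*+\epsilon$. It reaches accuracy $\epsilon$ from every $Q_0$ with $\|Q_0-Q^*\|_\infty\le M$. Its expected length is within a factor $O(\Lambda^4)$ of the shortest schedule with this property.
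\end{corollary}

\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

\section{Extension to Stochastic and Maximum-Entropy RL}\label{sec:stoch}

\subsection{Stochastic Transitions}

Now let each experience carry a distribution $P(\cdot\mid e)$ over next states, such as the empirical distribution in the buffer. A replay performs the expected backup
\[
Q(e)\leftarrow r_e+\gamma\sum_{s'}P(s'\mid e)V(s').
\]
Scheduling is now hard even from a pessimistic table, where no replay can do harm.

\begin{theorem}\label{thm:stoch}
Fix any $\kappa>0$. Consider stochastic buffers with $Q_0\equiv0$, rewards in $[0,1-\gamma]$, and $(\log N)^\kappa\le H\le N$. It is NP-hard to distinguish
\[
\OPT_{1/8}\le3N\qquad\text{from}\qquad\OPT_{1/2}=\Omega(HN).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:stoch}.
\end{proof}

Here $3H$ sweeps always reach accuracy $1/8$, so the gap is again tight up to a constant. In particular, Theorem~\ref{thm:pess} has no stochastic analogue with any polylogarithmic ratio unless $\mathrm P=\mathrm{NP}$.

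\subsection{Optimal Replay for a Transition Graph}

A weaker form of optimality holds in general. It also covers soft Q-learning, in which $V(s)=\beta\log\sum_{e:\,s_e=s}\exp(Q(e)/\beta)$ for a temperature $\beta>0$. We let $\beta=0$ denote ordinary Q-learning, and write $Q^*$ for the corresponding fixed point.

A \emph{transition graph} lists the possible next states of each experience. Walks are defined through these possible next states. Let $g_1(e)$ be the least number of experiences on a cycle through $e$, and let $k$ be the least integer with $\gamma^kM\le\epsilon$. Put
\[
n_1(e)=\max\{1,\lceil k/g_1(e)\rceil\}.
\]
Call a schedule \emph{valid for the graph} if it reaches accuracy $\epsilon$ for all rewards, all transition probabilities supported in the graph, and all initial tables within $M$ of $Q^*$.

\begin{theorem}\label{thm:graph}
Fix a transition graph and $\beta\ge0$. Every valid schedule replays each $e$ at least $n_1(e)$ times. There is an efficiently generated random schedule, independent of $\beta$, that is always valid and replays each $e$ at most $O(\Lambda^3)\,n_1(e)$ times in expectation.
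\end{theorem}

\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

Up to logarithmic factors, the cost of a transition graph is therefore $N+H\sum_e1/g_1(e)$. This interpolates between one topological pass, when there are no cycles, and $H$ sweeps, when every experience lies on a short cycle.

\section{Discussion}

We have compared replay rules with the best schedule for the same buffer. For deterministic transitions and optimistic tables, the length of the best schedule is given by the demands \eqref{eq:demand} up to polylogarithmic factors, and cycle replay attains it efficiently. The TD error enters in two ways. An experience earns more replays when its own accumulated error is large, and also when the error around a cycle through it is \emph{small}. In the second case, each trip around the cycle corrects little, so many trips are needed. A priority that increases with the current $|\TD|$ cannot express this. For models of biological replay, the same distinction shows that maximizing the value of each backup can be far from minimizing their number.

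The results concern tabular learning from a fixed buffer. They do not address function approximation, and we have not optimized the powers of $\Lambda$. The main open case is that of stochastic transitions with an optimistic table, which includes policy evaluation. There, and for soft Q-learning, Theorem~\ref{thm:graph} gives optimality for each graph but not for each instance.

\appendix
\section{Appendix}

\subsection{Rewinding All Short Walks}

We first prove a statement about directed graphs. As before, a sequence of vertices rewinds a walk if it contains the reversed walk as a subsequence. Put $\vol(U)=\sum_{v\in U}(1+\deg v)$, where $\deg v$ counts incoming and outgoing arcs in the whole graph.

\begin{lemma}\label{lem:seq}
Let $\Gamma$ be a directed graph of total volume $m$, with nonnegative arc lengths and no self-loops. Suppose every cycle has length at least $\delta>0$, and let $g(v)$ be the length of the shortest cycle through $v$. Let $d_0\ge\delta$, and let $\Lambda\ge\max\{2,\log_2m,\log_2(d_0/\delta)\}$ be an integer.

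There is a random sequence that always rewinds every walk of length at most $d_0$ and contains each vertex $v$ at most
\[
O\big(1+\Lambda^3d_0/g(v)\big)
\]
times in expectation. It is represented by a recursion tree of depth $O(\Lambda)$, built in expected time $O(m\Lambda^2)$.
\end{lemma}

\begin{proof}
Put $p=1/\Lambda$, $K=2\Lambda^2$ and $Z=1-(1-p)^K$. A \emph{random offset} $R$ has distribution
\[
\Pr(R=i)=p(1-p)^i/Z,\qquad 0\le i<K.
\]
Since $(1-p)^K\le4^{-\Lambda}\le1/(4m)$, we have $Z\ge1/2$ and $(1-p)^K/Z\le1/m$.

\paragraph{Balls.}
Fix a vertex set $X$, a center $u\in X$ and a scale $d$. Let $A^+(t)$ be the set of vertices at distance at most $t$ from $u$ in $\Gamma[X]$. Let $A^-(t)$ be the set at distance at most $t$ to $u$. For either sign, let $j\ge0$ be the least integer with
\[
\vol A((j+1)Kd)\le2\vol A(jKd).
\]
Then $j+1\le\Lambda$, because the volume more than doubles at every earlier step. Call $A((j+1)Kd)$ the \emph{probe}. Given an offset $R$, define the inner and outer balls
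\[
I=A((jK+R)d),\qquad O=A((jK+R+1)d).
\]
We call $O\setminus I$ the \emph{ring}. The ball $O$ lies in the probe and has radius at most $2\Lambda^3d$. The ball $I$ contains $u$ and has at least half the volume of the probe.

Every walk of length at most $d$ in $\Gamma[X]$ has the following two properties.
\begin{itemize}
\item[$(+)$] It lies in $X\setminus I^+$ before its first visit to $I^+$, and in $O^+$ from that visit on.
\item[$(-)$] It lies in $O^-$ up to its last visit to $I^-$, and in $X\setminus I^-$ afterward.
\end{itemize}
A walk that never visits the inner ball lies entirely in its complement.

\paragraph{Construction.}
We define $\Seq(U,d)$ recursively. If $|U|\le1$, it lists $U$. Otherwise set $X=U$. While $X$ is nonempty, pick $u\in X$, compare its two probes, and take one of the following steps.

\emph{Light step.} Suppose the probe of smaller volume has volume at most $\vol(U)/2$. Take its sign, and only then draw a fresh offset. For sign $+$, place $\Seq(O^+,d)$ before everything that the rest of the loop produces. For sign $-$, place $\Seq(O^-,d)$ after it. Remove the inner ball from $X$ and continue.

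\emph{Heavy step.} Otherwise, draw fresh offsets for both signs and let $C=O^+\cap O^-$. End the loop by producing
\[
\Seq(O^+\setminus I^-,d),\quad \mathrm{Core}(C),\quad \Seq(X\setminus I^+,d),
\]
in this order. Here $\mathrm{Core}(C)$ is the single vertex $u$ if $C=\{u\}$. Otherwise it is $\Seq(C,d/2)$, computed once and written twice. We call the latter case a \emph{halving}.

The output is $\Seq$ applied to the whole vertex set at scale $d_0$.

\paragraph{Depth.}
In a heavy step, both inner balls have volume greater than $\vol(U)/4$. So every recursive call other than a halving has volume at most $\frac34\vol(U)$.

At a halving, each $v\in C\setminus\{u\}$ lies on a closed walk through $u$ of length at most $4\Lambda^3d$. Hence $g(v)\le4\Lambda^3d$ for all $v\in C$, including $u$. If a call containing $v$ has $t$ halvings above it, then
\begin{equation}\label{eq:mult}
2^t\le\max\{1,\ 8\Lambda^3d_0/g(v)\}.
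\end{equation}
Since $g(v)\ge\delta$, we have $t=O(\Lambda)$. The recursion therefore always has depth $O(\Lambda)$.

\paragraph{Correctness.}
We show by induction that $\Seq(U,d)$ rewinds every walk of length at most $d$ in $\Gamma[U]$. In a singleton, the only walk is the vertex itself. Properties $(+)$ and $(-)$ justify the order used in a light step.

In a heavy step, $(+)$ splits the walk into a prefix in $X\setminus I^+$ and a suffix in $O^+$. Property $(-)$ then splits that suffix into a part in $C$ followed by a part in $O^+\setminus I^-$. The three outputs treat these parts in reverse order. Finally, cut a walk of length at most $d$ in $\Gamma[C]$ after its longest prefix of length at most $d/2$. The remaining vertices, if any, form a walk of length at most $d/2$. So two copies of $\Seq(C,d/2)$ rewind it.

\paragraph{Number of copies.}
Fix a call $\Seq(U,d)$ and $v\in U$, and count a singleton core as a child. The number of children containing $v$ is at most one plus the number of rings containing $v$.

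Consider a light step, conditioned on everything before its offset is drawn. At most one offset $i$ puts $v$ in the ring. If there is one, every larger offset puts $v$ in $I$. Therefore
\[
\Pr(v\in O\setminus I)=\frac p{1-p}\Big(\Pr(R>i)+\frac{(1-p)^K}Z\Big)\le2p\Big(\Pr(v\in I)+\frac1m\Big).
\]
The vertex is removed at most once, and there are at most $m$ light steps. Their rings thus contain $v$ at most $4p$ times in expectation. The two rings of the heavy step contribute at most $2p/Z\le4p$.

So $v$ passes to at most $1+8/\Lambda$ children in expectation. The expected number of calls containing $v$ at any one depth, and the expected number of leaves containing $v$, are at most $(1+8/\Lambda)^{O(\Lambda)}=O(1)$. A leaf below $t$ halvings is written $2^t$ times. The bound on copies follows from \eqref{eq:mult}.

\paragraph{Time.}
Grow the two probes by Dijkstra's algorithm in lockstep, charging $1+\deg v$ steps for each settled vertex. The probe of smaller volume finishes first. If it is light, stop the other search. The step then costs $O(\Lambda\vol I)$, and the removed balls are disjoint. A heavy step costs $O(\Lambda\vol U)$ and occurs at most once. Each call thus costs $O(\Lambda\vol U)$, apart from recursion. The expected total volume at each depth is $O(m)$, which gives the time bound.
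\end{proof}

We now return to a deterministic buffer with optimistic $Q_0$, and put $\delta=(1-\gamma)\epsilon$.

\begin{lemma}\label{lem:round}
Let $F$ be a set of experiences with $D(e)\ge\epsilon$, and let $B:F\to[0,8M]$. In expected time $O(N\Lambda^3)$ one can build a random schedule over $F$, called a round, that always rewinds every within-budget walk in $F$. It replays each $e\in F$ at most $O(\Lambda^3(1+B(e)/g(e)))$ times in expectation, and it can be read out in $O(\Lambda)$ time per replay.
\end{lemma}

\begin{proof}
Form a graph whose vertices are the experiences and the nonterminal states. Give it an arc $e\to s'_e$ of length $|\TD_0(e)|$ for each nonterminal $e$, and an arc $s_e\to e$ of length $\gamma(V_0(s_e)-Q_0(e))$ for each $e$. It has no self-loops and has volume at most $6N$. Walks of experiences correspond to walks of the same length in this graph.

Let $d_j=2^j\delta$ for $0\le j\le J$, where $J$ is least with $d_J\ge8M$. Then $d_J<16M$ and $J\le\Lambda$. Put $F_0=F$ and $F_j=\{e\in F:B(e)>d_{j-1}\}$ for $j\ge1$. By \eqref{eq:girth}, every cycle in the subgraph on $F_j$ and the states has length at least $\delta$. Apply Lemma~\ref{lem:seq} to this subgraph with top scale $d_j$, and delete the states from the output. The round concatenates these sequences for $j=0,1,\dots,J$.

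Take a within-budget walk, and let $\ell_i\le B(e_i)$ be the length of its suffix from $e_i$. The numbers $\ell_i$ are nonincreasing. The indices with $\ell_i\le d_0$ form a final block in $F_0$ of length at most $d_0$. For $j\ge1$, the indices with $d_{j-1}<\ell_i\le d_j$ form a block in $F_j$ of length at most $d_j$. The $j$th sequence rewinds the $j$th block, and later blocks of the walk are treated first. So the round rewinds the walk.

Passing to a subgraph cannot shorten the shortest cycle through $e$. The scales at which $e$ takes part sum to $O(\delta+B(e))$. Its expected count is therefore $O(\Lambda+\Lambda^3(\delta+B(e))/g(e))$, and $\delta\le g(e)$. To read out the round, prune the subtrees that contain no experience and traverse what remains. The depth is $O(\Lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:main}

Apply Lemma~\ref{lem:round} with $F=\{e:b(e)>0\}$ and $B=2b$. Its hypotheses hold by \eqref{eq:b}. Play the round $L=\lceil\log_2(M/\epsilon)\rceil\le\Lambda$ times. Since $1+2b(e)/g(e)\le3n(e)$ on $F$, the expected counts are as claimed.

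It remains to show that every misleading walk $(e_0,\dots,e_p)$ is rewound. Let $y_i$ be the discounted length of its suffix from $e_i$, so that $y_i=c_i+\gamma y_{i+1}$ for $i<p$. We have $y_0<b(e_0)$. By \eqref{eq:lip} with $f=b$ and induction,
\[
0\le y_i<b(e_i)\qquad\text{for all }i.
\]
In particular, the walk lies in $F$.

By \eqref{eq:b}, and by \eqref{eq:lip} with $f=D$,
\[
\epsilon<D(e_0)-y_0\le\gamma^pD(e_p)\le\gamma^pM.
\]
Hence $p<hL$, and the walk splits into at most $L$ consecutive blocks of at most $h$ experiences. Within a block, the length of the suffix from $e_i$ is at most $y_i/\gamma^{h-1}\le2b(e_i)$. Each block is thus within budget. Successive rounds rewind the blocks, starting from the last. \qed

\subsection{Proof of Theorem~\ref{thm:rule}}\label{app:rule}

All rounds use the whole buffer as $F$.

\paragraph{Cost.}
Here $b=D-\epsilon\ge D/2$. At all times $B(e)\le8D(e)\le16b(e)$. By Lemma~\ref{lem:round}, each round replays $e$ at most $O(\Lambda^3)n(e)$ times in expectation, conditionally on the past. There are $\Lambda^2$ rounds. Building them takes expected time $O(N\Lambda^5)$, and $N\le\sum_en(e)\le\OPT_\epsilon$. Each replay takes $O(\Lambda)$ operations if the values at each state are kept in a heap. This gives both cost bounds.

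\paragraph{Accuracy.}
Write $\Delta=Q_0-Q$ for the current drop. Let $\Delta_k=Q_0-T^kQ_0$ be the drop after $k$ synchronous Bellman updates. Then $0\le\Delta_k\le M$, and $\Delta_k$ is nondecreasing in $k$. For every successor $e'$ of $e$,
\begin{equation}\label{eq:vi}
\Delta_{k+1}(e)\le c(e,e')+\gamma\Delta_k(e').
\end{equation}

\emph{Claim.} Let $t>0$. Suppose that at the start of a round
\[
\Delta\ge\Delta_k\qquad\text{and}\qquad\max\{\Delta,\delta\}\ge\min\{\Delta_{k+h},t\}.
\]
Then the drop $\Delta'$ at the end of the round satisfies $\Delta'\ge\min\{\Delta_{k+h},2t\}$.

Suppose this fails at $e_0$. Then $\Delta'(e_0)<D(e_0)$. By Lemma~\ref{lem:walk}, applied to the table at the start of the round, the new entry at $e_0$ is the value of some walk $(e_0,\dots,e_p)$ that the round does not rewind. Define
\[
y_p=\Delta(e_p),\qquad y_i=c_i+\gamma y_{i+1}\quad(i<p).
\]
Then $y_0=\Delta'(e_0)<\min\{\Delta_{k+h}(e_0),2t\}$.

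By \eqref{eq:vi}, $y_0\ge\Delta_{k+p}(e_0)$, so $p<h$. By \eqref{eq:lip} with $f=\Delta_{k+h}$ and induction, $y_i<\Delta_{k+h}(e_i)$ for every $i$. Also $y_i\le y_0/\gamma^i\le4t$. Therefore
\[
y_i\le4\min\{\Delta_{k+h}(e_i),t\}\le4\max\{\Delta(e_i),\delta\}=B(e_i)/2.
\]
Since $p<h$, the suffix from $e_i$ has length at most $2y_i\le B(e_i)$. The walk is thus within budget, and the round rewinds it. This contradiction proves the claim.

The second hypothesis of the claim always holds for $t=\delta$, and $\Delta$ never decreases. Since $2^\Lambda\delta\ge M$, it follows that $\Lambda$ rounds turn $\Delta\ge\Delta_k$ into $\Delta\ge\Delta_{k+h}$. Initially $\Delta=\Delta_0=0$. After $\Lambda^2$ rounds,
\[
Q^*\le Q\le T^{h\Lambda}Q_0\le Q^*+2^{-\Lambda}M\le Q^*+\epsilon.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:pess}}\label{app:pess}

The errors $x=Q^*-Q$ are nonnegative and never increase. A replay of a terminal experience sets its error to zero. Any other replay sets
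\begin{equation}\label{eq:pess}
x(e)\leftarrow\gamma\min_{e'}\big(\gap(e')+x(e')\big),
\end{equation}
where $e'$ ranges over the successors of $e$.

The \emph{gap distance} from $e$ to $f$ is the minimum of $\sum_{i=1}^p\gap(e_i)$ over walks from $e_0=e$ to $e_p=f$. Let $F$ consist of the terminal experiences and those with $D(e)\le2\epsilon$. Call a set $C$ a \emph{cover} if every experience has gap distance at most $2\epsilon$ to $C\cup F$.

\paragraph{A small cover exists.}
Take an optimal schedule and form a forest on its replays. For a nonterminal replay, fix a minimizing successor in \eqref{eq:pess}. The parent is the latest earlier replay of that successor, if there is one. Some residue class of depths modulo $h$ contains at most $\OPT_\epsilon/h$ replays. Let $C$ be the set of experiences replayed in that class.

Let $e_0\notin F$. It is replayed at least once. Follow parents from its last replay, obtaining experiences $e_0,e_1,\dots$, and let $x_i$ be the error written at the $i$th of these replays. If the root is nonterminal, append its minimizing successor, with its initial error. Since $x_0\le\epsilon$, unrolling \eqref{eq:pess} gives
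\[
\sum_{i=1}^j\gap(e_i)+x_j\le\epsilon/\gamma^j\le2\epsilon
\]
for every index $j\le h-1$ of the chain. If the chain has at least $h$ replays, one of the first $h$ lies in the chosen residue class. Otherwise its last index is at most $h-1$, and it ends in $F$. In both cases $e_0$ is within gap distance $2\epsilon$ of $C\cup F$. So $C$ is a cover.

\paragraph{The schedule.}
Compute $Q^*$ by linear programming. The greedy set-cover algorithm \citep{chvatal} finds a cover $C'$ with $|C'|\le(1+\ln N)\OPT_\epsilon/h$.

From each $e\in C'$, follow optimal actions until the walk has $h\lceil\log_2(M/\epsilon)\rceil$ experiences or terminates. Replay this walk backward, which makes $x(e)\le\epsilon$. Next, replay each terminal experience with $D(e)>\epsilon$. All errors on $C'\cup F$ are now at most $2\epsilon$.

Finally, take a forest of shortest gap-distance paths into $C'\cup F$. Replay each remaining experience once, parents first. By \eqref{eq:pess}, its error becomes at most $2\epsilon$ plus its gap distance, which is at most $4\epsilon$ in total.

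The last two stages replay distinct experiences with $D(e)>\epsilon$, and there are at most $\OPT_\epsilon$ of those. The first stage uses $O(\Lambda^2)\OPT_\epsilon$ replays. \qed

\subsection{Proof of Theorem~\ref{thm:mixed}}\label{app:mixed}

It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a tenth of the clauses \citep{hastad}. Take a formula with $\mu$ clauses of three literals each and $\nu\le3\mu$ variables. Create a state for each of the $2\nu$ literals and for each clause, with the following actions.

\begin{center}
\begin{tabular}{lllcc}
\toprule
State & Action & Next state & Reward & $Q_0$\\
\midrule
literal $\ell$ & exit & terminal & $0$ & $0$\\
literal $\ell$ & cross & literal $\neg\ell$ & $-1$ & $2/\gamma$\\
clause & stay & the same clause & $0$ & $-1$\\
clause & read $\ell$, for each of its literals & literal $\ell$ & $-\gamma$ & $-\gamma$\\
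\bottomrule
\end{tabular}
\end{center}

Then $N=4\nu+4\mu\le16\mu$. All rewards are nonpositive, and every nonterminal state can exit or stay at reward zero. So $V^*\equiv0$ and $Q^*(e)=r_e$, and the initial error is at most $5$.

\paragraph{Satisfiable case.}
Fix a satisfying assignment and proceed in four stages.
\begin{enumerate}
\item Replay the cross action of each true literal. That literal's state now has value $1$.
\item In each clause, replay the read action of one true literal and then the stay action. Both entries become $0$.
\item For each variable, replay the cross actions of the false literal, the true literal, and the false literal again. The values written are $\gamma-1$, $-1$ and $-1$.
\item Replay again the read actions used in stage 2. They return to $-\gamma$.
\end{enumerate}
The table is now $Q^*$, after $4\nu+3\mu\le N$ replays.

\paragraph{Unsatisfiable case.}
Take any schedule. For each variable, declare true the literal whose cross action is replayed first, choosing arbitrarily if neither is replayed.

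Exit entries always equal $0$, and literal states never have value above $2/\gamma$. So once the cross action of a true literal has been replayed, that literal's state has value at most $1$ forever. Every replay of the opposite cross action then writes at most $\gamma-1<0$. Hence the state of a false literal only ever has value $2/\gamma$ or $0$.

In a falsified clause, each read entry is therefore always $2-\gamma$ or $-\gamma$. Both have magnitude at least $1/2$. A replay of the stay action writes $\gamma$ times one of the four entries of the clause. By induction, after $j$ such replays the stay entry has magnitude at least $\gamma^j/2$. Accuracy $\epsilon$ requires $j\ge k$. At least $\mu/10\ge N/160$ clauses are falsified, which proves the bound. \qed

\subsection{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}

A Label Cover instance is a bipartite graph with edge set $E$, an alphabet of size $R$, and a map $\pi_{uv}$ on labels for each edge. Labels $a$ at $u$ and $a'$ at $v$ satisfy the edge if $\pi_{uv}(a)=a'$. We use the following theorem of \citet{ds}. For every constant $t>0$, on instances of size $z$ with $R\le z$, it is NP-hard to distinguish those in which all edges can be satisfied from those in which at most a fraction $\eta=(\log z)^{-t}$ can be.

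Take $t=2\kappa+3$ and $H=\lceil(\log z)^{\kappa+1}\rceil$, and let $q$ be the least power of two with $q\ge H$. For large $z$ we have $16q^2\eta\le0.07$.

\paragraph{Construction.}
Identify the labels with distinct vectors in $\mathbb F_q^r$, where $r\ge1$ and $R\le q^r\le qR$. Each vertex $w$ receives a list of \emph{tests}, consisting of $\deg(w)$ copies of each linear map $\mathbb F_q^r\to\mathbb F_q$. Two distinct labels get the same result from a uniform test with probability $1/q$. There are three kinds of states.
\begin{itemize}
\item The \emph{hub} has one action, which leads to a uniformly random edge state.
\item The \emph{edge state} $uv$ has one action for each of its $R$ satisfying label pairs. The action picks a uniform endpoint $w$ and a uniform test $\tau$ of $w$. It leads to the cell $(w,\tau,\tau(a))$, where $a$ is the label that the pair gives to $w$.
\item There is a \emph{cell} $(w,\tau,y)$ for each test $\tau$ of $w$ and each $y\in\mathbb F_q$. Its one action leads to the hub.
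\end{itemize}
The number of cells is $C=2|E|q^{r+1}$, and $C\le N\le2C$. The construction has size polynomial in $z$, so $(\log N)^\kappa\le H\le N$ for large $z$.

Set $\gamma=1-1/H$, let all rewards be $1-\gamma$, and let $Q_0\equiv0$. Then $Q^*\equiv1$. Define the error of a state as the least error $1-Q(e)$ among its actions. A replay sets the error of an experience to $\gamma$ times the expected error of its next state.

\paragraph{Satisfiable case.}
Fix a labeling that satisfies every edge. A \emph{pass} replays the $C/q$ cells consistent with the labeling, then the consistent action of each edge, then the hub. It uses at most $2C/q$ replays and multiplies the hub's error by at most $\gamma^3$. After $H\le q$ passes, that error is at most $e^{-3}<1/8$. Now replay all cells and then all edge actions. Every error is below $1/8$, and at most $3N$ replays were used.

\paragraph{Unsatisfiable case: small sets of cells.}
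Let $S$ be a set of at most $C/100$ cells. For an edge action $e$, let $p_e$ be its probability of leading into $S$. Let $\rho$ be the average, over edge states, of the largest $p_e$ at that state. We claim that $\rho\le0.9$.

Call a vertex \emph{crowded} if more than a quarter of its cells lie in $S$. The degrees of crowded vertices sum to at most $0.08|E|$. For an uncrowded vertex $w$, let $L_w$ be the set of labels $a$ such that $(w,\tau,\tau(a))\in S$ for at least half of its tests $\tau$.

We bound $|L_w|$ by the calculation behind the leftover hash lemma \citep{ill}. Suppose $L_w$ is nonempty and $w$ has $m_w$ tests. Choose a uniform test $\tau$ and a uniform $a\in L_w$. The cell $(w,\tau,\tau(a))$ has collision probability at most $m_w^{-1}(|L_w|^{-1}+q^{-1})$. By Cauchy--Schwarz, its total variation distance from the uniform distribution on the $m_wq$ cells of $w$ is at most $\frac12\sqrt{q/|L_w|}$. The two distributions give $S$ probability at least $1/2$ and at most $1/4$, respectively. Hence $|L_w|\le4q$.

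Suppose an edge has two uncrowded endpoints and an action with $p_e\ge3/4$. Then both labels of that action lie in their lists. Labeling each vertex with a random member of its list, when the list is nonempty, satisfies such an edge with probability at least $1/(16q^2)$. These edges thus form a fraction at most $16q^2\eta\le0.07$ of $E$. It follows that $\rho\le0.75+0.08+0.07=0.9$.

\paragraph{Unsatisfiable case: progress per block.}
Cut any schedule into blocks of $\lfloor C/100\rfloor$ replays, the last of which may be shorter. Fix a block. Let $S$ be the set of cells it replays, and let $x$ be the least error in the table when it begins. We claim that, throughout the block, the errors are at least
\[
\gamma^{29}x\ \text{at the hub},\qquad
\gamma^{30}x\ \text{in }S,\qquad
x\ \text{at other cells},\qquad
\gamma^{1+30p_e}x\ \text{at an edge action }e.
\]
These bounds hold at the start of the block. A replay of a cell in $S$ writes at least $\gamma^{30}x$. By Jensen's inequality, a replay of an edge action writes at least
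\[
\gamma\big(p_e\gamma^{30}+1-p_e\big)x\ge\gamma^{1+30p_e}x.
\]
By Jensen's inequality again, a replay of the hub writes at least $\gamma^{2+30\rho}x\ge\gamma^{29}x$. This proves the claim.

After $j$ blocks, every error is therefore at least $\gamma^{31j}\ge1-31j/H$. Accuracy $1/2$ requires $j\ge H/62$, and hence $\Omega(HN)$ replays. \qed

\subsection{Proofs of Theorem~\ref{thm:graph} and Corollary~\ref{cor:robust}}\label{app:graph}

Both proofs use the following observation: if $\sigma$ rewinds $(e,W)$, then the part of $\sigma$ before its last replay of $e$ rewinds $W$.

\paragraph{Theorem~\ref{thm:graph}, upper bound.}
We use the standard contraction argument for asynchronous iterations \citep{bt}. For every $\beta\ge0$, a replay of $e$ leaves an absolute error at most $\gamma$ times the largest absolute error among the successors of $e$. In particular, no error ever exceeds $M$. By the observation and induction on $j$, a schedule that rewinds every walk from $e$ with at most $j$ experiences leaves error at most $\gamma^jM$ at $e$. So it suffices to rewind all walks with at most $k$ experiences.

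Form the graph on experiences and nonterminal states. Give length $1$ to the arcs from $e$ to its possible next states, and length $0$ to the arc $s_e\to e$. Its volume is $O(N^2)$, and $\log k=O(\Lambda)$. Apply Lemma~\ref{lem:seq} with $\delta=1$, $d_0=k$ and a constant multiple of $\Lambda$, and delete the states from the output. This gives the stated counts.

\paragraph{Theorem~\ref{thm:graph}, lower bound.}
Start from $Q^*+M$. Since $M>\epsilon$, every experience must be replayed at least once.

If $e$ lies on a cycle, take a shortest one. It visits each of its states once. Let its experiences follow the cycle deterministically with reward $0$, and give all other experiences reward $-R$. On the cycle we have $Q^*\ge0$, while off the cycle $Q^*\le-R+\beta H\log N$. So for any $\eta\in(0,1)$ and large enough $R$, the optimal policy takes each cycle action with probability at least $1-\eta$.

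All errors $Q-Q^*$ remain nonnegative. Both the maximum and the log-sum-exp function are convex, and the optimal policy is a subgradient at $Q^*$. (\citet{llm} use the same convexity to bound soft EVB.) A replay on the cycle therefore writes an error at least $\gamma(1-\eta)$ times the error of the next experience on the cycle.

By induction on $j$, if the walk of $j$ experiences along the cycle from $e$ is not rewound, the error at $e$ is at least $(\gamma(1-\eta))^{j-1}M$. For $j=k$ and small $\eta$, this exceeds $\epsilon$. A valid schedule must therefore rewind the walk of $k$ experiences, which contains $e$ exactly $\lceil k/g_1(e)\rceil$ times. \qed

\paragraph{Corollary~\ref{cor:robust}.}
Replays are monotone in the table. So the schedule gives $Q_\sigma\le Q^*+\epsilon$ from every $Q_0\le Q^*+M$.

For the other direction, call a walk \emph{optimal} if every experience after the first has zero gap. Let $k$ be least with $\gamma^kM\le\epsilon$. Under the table $Q^*+M$, an optimal walk from $e$ with $j\le k$ experiences has value $Q^*(e)+\gamma^{j-1}M>Q^*(e)+\epsilon$. By Lemma~\ref{lem:walk}, the schedule rewinds it. By the observation and induction on $j$, rewinding all optimal walks from $e$ with at most $j$ experiences gives $Q_\sigma(e)\ge Q^*(e)-\gamma^jM$ from every $Q_0\ge Q^*-M$. Taking $j=k$ proves accuracy $\epsilon$.

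Any competing schedule must succeed from $Q^*+M$, so Theorem~\ref{thm:main}(i) gives the bound on the ratio. \qed

\end{document}
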